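# Summing norms and the complexity of multiobjective subgradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $m$ essentially quasiconvex, $1$-Lipschitz objectives with a common minimizer in the unit ball and unknown minimum values. Each oracle call returns all the values and one subgradient of each objective. The error is an arbitrary monotone norm of the vector of optimality gaps. For deterministic methods with $N\ge m^2$ calls, in dimension greater than $N+m$, the least worst-case error is shown to be $\pi_2/\sqrt N$ up to absolute constants, where $\pi_2$ is the $2$-summing norm associated with the error norm. In this range, the weighted arithmetic mean of the gaps, which the multiobjective subgradient method controls, can be replaced by a weighted quadratic mean and by nothing stronger. For convex objectives that may conflict, the $1$-summing norm replaces $\pi_2$ as $N\to\infty$.

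**Keywords** Pareto optimality · Multiobjective optimization · Subgradient method · Oracle complexity · Summing norms

## 1 Introduction

An approximate solution of a multiobjective problem has one error for each objective. The efficiency of a method therefore depends on how these errors are combined. A method that is optimal for their sum need not be optimal for their Euclidean norm.

Da Cruz Neto, Da Silva, Ferreira and Lopes [4] extended the subgradient method to $m$ essentially quasiconvex Lipschitz objectives. They proved convergence to a Pareto optimal point under an assumption which, if the Pareto set has empty interior, means that the objectives have a common minimizer. With constant weights, their Proposition 4.3 bounds a weighted arithmetic mean of the gaps by $O(1/\sqrt N)$ at the best of $N$ iterates. For one objective this rate is optimal (see [10, 12]).

Problems with a common minimizer also appear in [6, 9], and complexity bounds for Pareto criticality of smooth problems are given in [7, 14]. The closest work is that of Kretzu, Ullrich and Efroni [11]. For convex objectives with *known* minimum values, they bound the largest gap by $O(1/\sqrt N)$. They also give a lower bound for one scheme, namely equal weights with Polyak's stepsize and $N\le m$.

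Our aim is to find how far the guarantee of [4] can be improved by any method, for every monotone norm of the errors. The answer is given by the summing norms $\pi_\infty\le\pi_2\le\pi_1$ of Banach space theory. For deterministic methods, with $N$ large enough and dimension greater than $N+m$, the optimal errors have the following orders.

| Problem | Any monotone norm | $\ell_p$ norm |
|---|---|---|
| Common minimizer, known minimum values | $\pi_\infty/\sqrt N$ | $m^{1/p}/\sqrt N$ |
| Common minimizer, unknown minimum values | $\pi_2/\sqrt N$ | $m^{\max\{1/p,1/2\}}/\sqrt N$ |
| Convex objectives that may conflict | $\pi_1/\sqrt N$ | $m/\sqrt N$ |

The first row is classical and is included for comparison. The second row is the setting of [4] and our main concern; it holds for $N\ge m^2$. We show that no deterministic method confines the gaps to anything smaller than an ellipsoid, and we construct a method that attains such an ellipsoid up to a constant factor. For the Euclidean norm and small tolerances, it saves a factor of order $m$ in oracle calls over the method of [4] with equal weights. In dimension at least $6(N+1)+2m$, randomization improves the second row by at most a factor $O(\sqrt{\log 2m})$, and only by a constant for $\ell_p$ norms.

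Section 2 fixes the model and collects preliminary facts. The lower bounds are proved in Sect. 3. The algorithm is stated in Sect. 4 and analyzed in Sect. 5, which ends with the main theorem.

## 2 Basic definitions and properties

We write $\|\cdot\|$ for the Euclidean norm and $B$ for the closed unit ball of $\mathbb R^n$. Inequalities between vectors are componentwise. In $\mathbb R^m$, the canonical basis is $e_1,\dots,e_m$, the indicator vector of an index set $S$ is $\mathbf 1_S$, and $\mathbf 1=(1,\dots,1)$. For a probability vector $\omega$ we put
$$|a|_\omega=\Big(\sum_{i=1}^m\omega_ia_i^2\Big)^{1/2}.$$
Throughout, $\nu$ is a *monotone norm* on $\mathbb R^m$, that is, $\nu(a)\le\nu(b)$ whenever $|a_i|\le|b_i|$ for all $i$.

The map to be minimized over $\mathbb R^n$ is $F=(f_1,\dots,f_m)$. A point $x$ is *Pareto optimal* if $F(y)\le F(x)$ implies $F(y)=F(x)$. A common minimizer $y$ of the $f_i$ is called an *ideal point*, and we then write $F^*=F(y)$.

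**Definition 2.1** The *error* of $x$ is
$$E(x)=\sup\{\nu(F(x)-F(y)) : F(y)\le F(x)\}.$$

Thus $E(x)=0$ exactly at Pareto optimal points. For the $\ell_1$ norm, this is Benson's test [1]. If an ideal point exists, then $E(x)=\nu(F(x)-F^*)$.

**Definition 2.2** A function $f$ is *essentially quasiconvex* if its sublevel sets are convex and its local minimizers are global. A vector $s$ is a *Gutiérrez subgradient* of $f$ at $x$ if
$$\langle s,x-y\rangle\ge f(x)-f(y)\quad\text{whenever } f(y)\le f(x). \tag{2.1}$$

An essentially quasiconvex $1$-Lipschitz function has such a subgradient of norm at most $1$ at every point (see [4, Sect. 2]). Convex functions are essentially quasiconvex, and their ordinary subgradients satisfy (2.1).

A *problem* consists of $F$ and an oracle $x\mapsto(F(x),s_1(x),\dots,s_m(x))$, where $s_i(x)$ is a Gutiérrez subgradient of $f_i$ at $x$ with $\|s_i(x)\|\le1$. A *deterministic method with $N$ calls* queries points $x^0,\dots,x^{N-1}$ and returns $x^N$. Each point is an arbitrary function of the earlier answers. A *randomized method* is a deterministic method drawn at random.

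**Definition 2.3** We consider three classes of problems with $1$-Lipschitz components.

- In $\mathcal P_2$, the $f_i$ are essentially quasiconvex and have an ideal point in $B$.
- In $\mathcal P_\infty$, the same holds and $F^*$ is given to the method.
- In $\mathcal P_1$, the $f_i$ are convex, the oracle returns ordinary subgradients, and for every $x$ there is $y\in B$ with $F(y)\le F(x)$.

We denote by $\mathcal E_q(N)$ the infimum, over deterministic methods with $N$ calls, of the supremum of $E(x^N)$ over $\mathcal P_q$.

For Lipschitz constant $L$ and radius $R$, all errors are multiplied by $LR$.

**Remark 2.4** Assumption 4.1 of [4] requires that every sequence $\{z^k\}$ of non-Pareto points admit $z$ with $F(z)\le F(z^k)$ for all $k$. This holds in $\mathcal P_2$, so our lower bounds for that class apply under the hypotheses of [4]. Conversely, if the Pareto set has empty interior, we may take $\{z^k\}$ dense, and $z$ is then an ideal point by continuity.

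**Definition 2.5** We put $\pi_\infty=\nu(\mathbf 1)$ and $\pi_1=\sum_i\nu(e_i)$. We let $\pi_2$ be the least $C$ for which some probability vector $\omega$ satisfies
$$\nu(a)\le C|a|_\omega\quad\text{for all }a\in\mathbb R^m. \tag{2.2}$$
Finally, $\theta$ is the maximum of $(\sum_l\nu(\mathbf 1_{S_l})^2)^{1/2}$ over all partitions $\{S_l\}$ of $\{1,\dots,m\}$.

The least $C$ exists by compactness, and any $\omega$ in (2.2) has positive entries. By Pietsch's theorem, $\pi_q$ is the $q$-summing norm of the identity from $\ell_\infty^m$ to $(\mathbb R^m,\nu)$ (see [5]). We shall use only the definition.

**Proposition 2.6** *We have $\pi_\infty\le\theta\le\pi_2\le2\theta\sqrt{1+\log 2m}$. For the $\ell_p$ norm, $\theta=\pi_2=m^{\max\{1/p,1/2\}}$.*

*Proof* The partition with one block gives $\pi_\infty\le\theta$. Squaring (2.2) for $a=\mathbf 1_{S_l}$ and summing over $l$ gives $\theta\le\pi_2$. For $\ell_p$, uniform weights give $\pi_2\le m^{\max\{1/p,1/2\}}$, and the coarsest and finest partitions give the same lower bound for $\theta$.

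The remaining inequality follows an argument of Pisier [13]. Take a partition attaining $\theta$ and put $\nu_l=\nu(\mathbf 1_{S_l})$. Choose vectors $\zeta^l\ge0$ supported on $S_l$, of dual norm at most $1$, with $\langle\zeta^l,\mathbf 1\rangle=\nu_l$. Then $\zeta=\theta^{-2}\sum_l\nu_l\zeta^l$ is a probability vector. For every index set $S$,
$$\nu(\mathbf 1_{S_l\setminus S})^2\ge(\nu_l-\langle\zeta^l,\mathbf 1_S\rangle)^2\ge\nu_l^2-2\nu_l\langle\zeta^l,\mathbf 1_S\rangle .$$
Since $S$ and the sets $S_l\setminus S$ form a partition, we get
$$\nu(\mathbf 1_S)^2\le2\theta^2\langle\zeta,\mathbf 1_S\rangle\le4\theta^2\langle\omega,\mathbf 1_S\rangle,\qquad \omega:=\tfrac12(\zeta+\mathbf 1/m).$$

Given $a\ge0$, relabel so that $a_1\ge\dots\ge a_m$. Put $a_{m+1}=0$ and $W_k=\omega_1+\dots+\omega_k$. The triangle inequality, summation by parts and the Cauchy–Schwarz inequality give
$$\nu(a)\le2\theta\sum_k(a_k-a_{k+1})\sqrt{W_k}\le2\theta\sum_k\frac{a_k\omega_k}{\sqrt{W_k}}\le2\theta|a|_\omega\Big(\sum_k\frac{\omega_k}{W_k}\Big)^{1/2}.$$
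The last sum is at most $1+\log(1/W_1)\le1+\log2m$. □

The next estimates are standard. Part (i) uses the most violated constraint, as in [3, 11], and part (ii) uses a weighted sum.

**Proposition 2.7**

(i) *Given a problem in $\mathcal P_2$ and a vector $v\ge F^*$, $N$ calls suffice to find $x$ with $F(x)\le v+\mathbf 1/\sqrt N$.*

(ii) *Given a problem in $\mathcal P_1$, $N$ calls suffice to find $x$ with $E(x)\le\pi_1/\sqrt N$.*

*Proof* Let $x^0=0$ and $x^{k+1}=x^k-s^k/\sqrt N$, where $\|s^k\|\le1$. Expanding $\|x^{k+1}-y\|^2$ and summing yields
$$\frac1N\sum_{k<N}\langle s^k,x^k-y\rangle\le\frac1{\sqrt N}\quad\text{for all }y\in B. \tag{2.3}$$

For (i), let $h=\max_i(f_i-v_i)$, and take $s^k=s_i(x^k)$ for an index $i$ attaining $h(x^k)$. If $y\in B$ is ideal, (2.1) gives $h(x^k)\le\langle s^k,x^k-y\rangle$. Return the queried point with least $h$.

For (ii), let $\lambda_i=\nu(e_i)/\pi_1$ and $s^k=\sum_i\lambda_is_i(x^k)$. Return the queried point $x$ with least $\langle\lambda,F\rangle$. By (2.3), $\langle\lambda,F(x)-F(y)\rangle\le1/\sqrt N$ for all $y\in B$, and hence for all $y$. It remains to note that $\nu(a)\le\pi_1\langle\lambda,a\rangle$ for $a\ge0$. □

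## 3 The lower bounds

Our first result does not involve $\nu$. It says that every deterministic method leaves the whole nonnegative part of an ellipsoid of gap vectors unresolved. We start from the resisting oracle of Nemirovski and Yudin [12] and add $m$ variables, so that each call concerns only one of the minimum values.

**Theorem 3.1** *Let $n\ge N+m+1$ and $K=\sqrt{N+1}+\sqrt{2m}$. For every deterministic method with $N$ calls there is a positive probability vector $\omega$ with the following property. For each $a\ge0$ with $|a|_\omega\le1/K$, there is a problem in $\mathcal P_2$, with convex components and ordinary subgradients, on which*
$$F(x^k)-F^*\ge a,\qquad k=0,\dots,N.$$

*Proof* Ignoring extra coordinates, write $x=(z,w)\in\mathbb R^m\times\mathbb R^{N+1}$. Define $\mu,\kappa>0$ by $\mu^2=\sqrt{N+1}/K$ and $2\kappa^2=\sqrt{2m}/K$. Then
$$\mu^2+2\kappa^2=1,\qquad \frac{N+1}{\mu^2}+\frac m{\kappa^2}=K^2. \tag{3.1}$$

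When the method produces $x^k=(z^k,w^k)$, choose $i_k$ maximizing $z^k_i$. Choose $t_k$ maximizing $|w^k_t|$ over $t\notin\{t_0,\dots,t_{k-1}\}$, and a sign $\sigma_k$ with $\sigma_kw^k_{t_k}\ge0$. Put
$$\ell_k(z,w)=\kappa z_{i_k}+\mu\sigma_kw_{t_k}.$$
Let $Q=\max_{0\le k\le N}\ell_k$, and let $g(x)$ be the gradient of the first $\ell_k$ attaining $Q(x)$.

Whatever the later choices are, $\ell_j(x^k)\le\ell_k(x^k)$ for $j>k$. Hence $Q(x^k)$ and $g(x^k)$ are determined at step $k$. For the $i$-th objective we answer with the value $Q(x^k)-\kappa z_i^k$ and the vector $g(x^k)-\kappa(e_i,0)$. The choices of $i_k$ and $\sigma_k$ give
$$Q(x^k)-\kappa z_i^k\ge0\quad\text{for all }i,k. \tag{3.2}$$

Let $N_i$ be the number of indices $k\le N$ with $i_k=i$. By (3.1), the numbers
$$\omega_i=\frac1{K^2}\Big(\frac{N_i}{\mu^2}+\frac1{\kappa^2}\Big)$$
sum to $1$. Given $a$ as in the statement, define
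$$f_i(z,w)=\max\{Q(z,w)-\kappa z_i,\,-a_i\}.$$
Let $s_i(x)=g(x)-\kappa(e_i,0)$ if the first term attains this maximum, and $s_i(x)=0$ otherwise. The $f_i$ are convex, and they are $1$-Lipschitz by (3.1). By (3.2), this oracle gives exactly the answers above, and $F(x^k)\ge0$ for all $k$.

Finally, let $y$ have coordinates $z=a/\kappa$ and $w_{t_k}=-\sigma_ka_{i_k}/\mu$. Every $\ell_k$ vanishes at $y$, so $F(y)=-a$ and $y$ is ideal. Moreover, $\|y\|^2=K^2|a|_\omega^2\le1$. □

**Corollary 3.2** *If $n\ge N+m+1$, then*
$$\mathcal E_2(N)\ge\frac{\pi_2}{\sqrt{N+1}+\sqrt{2m}},\qquad \mathcal E_\infty(N)\ge\frac{\pi_\infty}{\sqrt{N+1}+\sqrt2}.$$

*Proof* Take $\omega$ from Theorem 3.1. By the definition of $\pi_2$, there is $a\ge0$ with $|a|_\omega=1/K$ and $\nu(a)\ge\pi_2/K$. This proves the first bound.

For the second, apply the theorem to one objective and repeat that objective $m$ times. Its minimum value $-1/(\sqrt{N+1}+\sqrt2)$ does not depend on the method, so it can be announced in advance. □

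**Remark 3.3** If $a\ne0$, none of the points $x^k$ in Theorem 3.1 is Pareto optimal. The bound therefore persists if the exact test of Pareto optimality, used as a stopping criterion in [4], is provided for free.

We turn to randomized methods. The gradual exposure of random signs is an idea taken from [2].

**Theorem 3.4** *Let $n\ge6(N+1)+2m$. For every randomized method with $N$ calls there is a problem in $\mathcal P_2$, with convex components, on which, with probability at least $1/2$,*
$$E(x^N)\ge\frac{\theta}{\sqrt{12(N+1)+36m}}.$$

*Proof* Let $S_1,\dots,S_r$ be a partition attaining $\theta$. Put $p_l=\nu(\mathbf 1_{S_l})^2/\theta^2$ and $T_l=\lceil6(N+1)p_l\rceil$. We use coordinates $z_l$ and $w_{l,t}$, for $l\le r$ and $1\le t\le T_l$. Draw independent uniform signs $\sigma_{l,t}$, and set
$$Q(z,w)=\max_{l,t}\Big(\frac{z_l}2+\frac{\sigma_{l,t}w_{l,t}}{\sqrt2}\Big).$$
Independently, draw an index $j$ with distribution $p$. Put $a_j=(2T_j+4)^{-1/2}$ and $a_l=0$ for $l\ne j$, and define
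$$f_i=\max\{Q-z_l/2,\,-a_l\}\quad\text{for }i\in S_l.$$

The oracle is defined as in Theorem 3.1, with the pairs $(l,t)$ ordered lexicographically. The $f_i$ are convex and $1$-Lipschitz. The point whose only nonzero coordinates are $z_j=2a_j$ and $w_{j,t}=-\sqrt2a_j\sigma_{j,t}$ is ideal and has norm $1$.

First run the method on the problem with the same signs and all $a_l=0$. This run is independent of $j$. At each point $x^k$, $k\le N$, list the pairs whose signs are still unexposed, by decreasing score $z_l^k/2+|w^k_{l,t}|/\sqrt2$ and with ties broken lexicographically. Expose signs in this order until one satisfies $\sigma_{l,t}w^k_{l,t}\ge0$ or none is left.

If unexposed pairs remain, the last exposed pair has value at $x^k$ at least as large as each of their scores, and it precedes those with an equal score. So the exposed signs determine the oracle's answer, and the other signs remain independent and uniform. Each exposure ends the current scan with conditional probability at least $1/2$. The expected number of exposed signs is therefore at most $2(N+1)$.

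Call $l$ *exhausted* if all its $T_l$ signs are eventually exposed. Since $p_l\le T_l/(6(N+1))$, the index $j$ is exhausted with probability at most $1/3$. Also, $p_j<1/(6m)$ with probability at most $1/6$.

Suppose neither event occurs. Since $j$ has an unexposed pair, $Q(x^k)\ge z_j^k/2$ for all $k\le N$. The run on the actual problem is then the same run, and $F(x^N)-F^*\ge a_j\mathbf 1_{S_j}$. Moreover, $2T_j+4\le p_j(12(N+1)+36m)$, so
$$E(x^N)\ge a_j\theta\sqrt{p_j}\ge\frac{\theta}{\sqrt{12(N+1)+36m}}.$$
By averaging, some fixed choice of the signs and of $j$ has the required property. □

The next result shows that, without an ideal point, the weighted sum is asymptotically optimal for every monotone norm, including its constant.

**Theorem 3.5** *Let $n\ge N+m+1$ and $\lambda_*=\min_i\nu(e_i)/\pi_1$. Then*
$$\mathcal E_1(N)\ge\frac{\pi_1}{\sqrt{N+1}+\sqrt2\,m/\lambda_*}.$$

*Proof* Let $1/\eta$ be the denominator above. Define $\mu,\kappa>0$ by $\mu^2=\eta\sqrt{N+1}$ and $2\kappa^2=1-\mu^2$. Put $\lambda_i=\nu(e_i)/\pi_1$ and
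$$U=\{u\ge0:\langle\lambda,u\rangle\ge m\eta\},\qquad \rho(u)=\max\{-u_1,\dots,-u_m,\ m\eta-\langle\lambda,u\rangle\}.$$
Note that $U+\mathbb R^m_+=U$ and that $u+\rho(u)\mathbf 1\in U$ for all $u$.

Choose $t_k$ and $\sigma_k$ as in Theorem 3.1, let $H(w)=\max_{k\le N}\sigma_kw_{t_k}$, and define
$$f_i(z,w)=\kappa z_i+\rho(\kappa z)+\max\{\mu H(w),-\eta\}.$$
The oracle differentiates the first active term of each maximum. As before, its answer at $x^k$ is determined at step $k$, and $H(w^k)\ge0$. The $f_i$ are convex, and the gradients of their affine pieces have squared norm at most $2\kappa^2+\mu^2=1$. We have $F(x)+\eta\mathbf 1\in U$ for all $x$, and $F(x^N)\in U$.

We claim that
$$\text{for every }u\in U\text{ there is }y\in B\text{ with }F(y)\le u-\eta\mathbf 1. \tag{3.3}$$
Indeed, scale $u$ down to $u'$ with $\langle\lambda,u'\rangle=m\eta$. Then $\rho(u')=0$ and $\|u'\|\le m\eta/\lambda_*$. The point $y$ with $z=u'/\kappa$ and $w_{t_k}=-\sigma_k\eta/\mu$ satisfies $F(y)=u'-\eta\mathbf 1$ and
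$$\|y\|^2\le\eta^2\Big(\frac{m^2}{\lambda_*^2\kappa^2}+\frac{N+1}{\mu^2}\Big)=1.$$
This proves (3.3), and in particular the problem belongs to $\mathcal P_1$.

Since $F(x^N)\in U$, some $j$ has $\lambda_jf_j(x^N)\ge\eta$. Hence $F(x^N)-(\eta/\lambda_j)e_j+\eta\mathbf 1\in U$. By (3.3), there is $y$ with $F(y)\le F(x^N)-(\eta/\lambda_j)e_j$. Therefore $E(x^N)\ge\eta\nu(e_j)/\lambda_j=\pi_1\eta$. □

Even with an ideal point, the method of [4] with equal weights can have $\ell_p$ error of order $\pi_1/\sqrt N=m/\sqrt N$.

**Example 1** With equal weights, the iteration of [4] is
$$x^{k+1}=x^k-\frac{\alpha_k}{m\max_i\|s_i^k\|}\sum_{i=1}^ms_i^k.$$
Let $m\ge2$, $N\ge(m-1)^2$ and $\beta=(m-1)/\sqrt N$. Let $u_0,\dots,u_{N-1},y$ be orthonormal, and take
$$f_1(x)=\beta\|x-y\|,\qquad f_i(x)=\max\{0,\max_{k<N}\langle u_k,x\rangle\}\quad(i\ge2).$$
The point $y$ is ideal. Start at $x^0=0$ with any stepsizes $\alpha_k\in(0,1]$, and put $h_k=\alpha_k/m$ and $d_k=\|x^k-y\|$.

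Assume inductively that $\langle u_j,x^k\rangle\le0$ for all $j$, with equality for $j\ge k$, and that $d_k^2\ge(1+1/N)^{-k}$. We may then take $s_i^k=u_k$ for $i\ge2$, which gives
$$x^{k+1}-y=(1-h_k\beta/d_k)(x^k-y)-h_k(m-1)u_k.$$
The first coefficient is positive, because $d_k\ge e^{-1/2}>1/2\ge h_k\beta$. Minimizing over $h_k$ shows that
$$d_{k+1}^2=(d_k-h_k\beta)^2+h_k^2(m-1)^2\ge\frac{d_k^2}{1+1/N}.$$
The induction continues, and so $f_1(x^k)-f_1(y)\ge(m-1)/\sqrt{eN}$ for all $k\le N$.

## 4 The algorithm

We now construct a method for $\mathcal P_2$ that matches Theorem 3.1. By Proposition 2.7(i), it suffices to find $v\ge F^*$ with $|v-F^*|_\omega$ small.

We spend a short run on each objective. Such a run cannot certify a small gap. It can show, however, that the gap is large only if the ideal point lies far away in one known direction. We then relax the metric in that direction, so that the same distance cannot account for many large gaps.

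The runs use the online Newton step of Hazan, Agarwal and Kale [8], and the changes of metric are space dilations in the sense of Shor [15]. For a positive definite matrix $A$, we write $\|x\|_A^2=\langle Ax,x\rangle$.

**Algorithm**

1. **Initialization.** Choose a positive probability vector $\omega$ and $\gamma\in(0,1]$. Set
$$M=\frac1\gamma+3m,\qquad T_j=\lceil\omega_jM/\gamma\rceil\quad(j=1,\dots,m),$$
and let $c=0$, $A=I/\gamma$, $i=1$.

2. **Run.** Put $T=T_i$, $x^0=c$ and $A_0=A$. For $t=0,\dots,T-1$, query $x^t$, let $s^t=s_i(x^t)$, and define
$$A_{t+1}=A_t+\tfrac12s^t(s^t)^{\top},\qquad x^{t+1}=\arg\min_{x\in B}\|x-x^t+A_{t+1}^{-1}s^t\|_{A_{t+1}}.$$
Compute $d=x^T-c$ and $\xi=\sum_{t<T}\langle s^t,A_{t+1}^{-1}s^t\rangle$.

3. **Update.** Apply the first case that holds.

   (a) If $\xi>2\gamma T$, replace $(c,A)$ by $(x^T,A_T)$.

   (b) If $\|d\|_A^2>4\gamma T$, replace $c$ by $c+d/4$.

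   (c) Otherwise, record $v_i=\min_{t<T}f_i(x^t)$ and increase $i$ by $1$. If $d\ne0$, replace $A$ by
   $$A-\frac{Add^{\top}A}{2\|d\|_A^2}. \tag{4.1}$$

   If $i\le m$, return to Step 2.

4. **Output.** Apply Proposition 2.7(i) to $v$, with $\lceil\gamma^{-2}\rceil$ calls, and return the resulting point $\bar x$.

**Remark 4.1** The algorithm is well defined. The point $c$ stays in $B$ by convexity. The matrix (4.1) equals $A^{1/2}(I-\frac12uu^\top)A^{1/2}$ for a unit vector $u$. It is therefore positive definite, its determinant is $\frac12\det A$, and its trace is at most that of $A$.

## 5 Complexity analysis

Fix a problem in $\mathcal P_2$ and an ideal point $y\in B$. We follow the potential $\Phi=\|c-y\|_A^2$, whose initial value is at most $1/\gamma$.

**Proposition 5.1** *Consider a run on $f_i$ started from $(c,A)$, and let $b=\min_{t<T}f_i(x^t)-f_i(y)\ge0$. Then*
$$Tb+\|x^T-y\|_{A_T}^2\le\Phi+\xi, \tag{5.1}$$
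$$Tb\le2\langle Ad,y-c\rangle-\|d\|_A^2+\xi, \tag{5.2}$$
$$\xi\le2\log\frac{\det A_T}{\det A}. \tag{5.3}$$

*Proof* Put $r_t=\langle s^t,x^t-y\rangle$ and $\xi_t=\langle s^t,A_{t+1}^{-1}s^t\rangle$. By (2.1), and since $x^t,y\in B$, we have $0\le b\le r_t\le2$. Projection onto $B$ in the norm $\|\cdot\|_{A_{t+1}}$ does not increase the distance to $y$. Thus
$$\begin{aligned}\|x^{t+1}-y\|_{A_{t+1}}^2&\le\|x^t-y\|_{A_t}^2+\tfrac12r_t^2-2r_t+\xi_t\\&\le\|x^t-y\|_{A_t}^2-b+\xi_t.\end{aligned}$$
Summing over $t$ gives (5.1).

Since $A_T-A$ is positive semidefinite,
$$\|x^T-y\|_{A_T}^2\ge\|c+d-y\|_A^2=\Phi-2\langle Ad,y-c\rangle+\|d\|_A^2,$$
and (5.2) follows. Finally, $\det A_t/\det A_{t+1}=1-\xi_t/2\le e^{-\xi_t/2}$, which gives (5.3). □

For the run of type (c) on $f_i$, define
$$Z_i=\frac{\langle Ad,y-c\rangle}{\|d\|_A},$$
using $c$ and $A$ from the start of that run, with $Z_i=0$ if $d=0$.

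**Proposition 5.2** *The algorithm stops after at most $6/\gamma^2+19m/\gamma$ calls, and*
$$\sum_{i=1}^mZ_i^2\le2M. \tag{5.4}$$

*Proof* Consider any finite number of completed runs. Let $N_a$ and $N_b$ be the total lengths of those of types (a) and (b). Let $\Xi$ be the sum of $\xi$ over the runs of type (a), so that $\Xi\ge2\gamma N_a$.

A run of type (a) increases the trace of $A$ by at most $T/2$. By (5.3), it increases $\log\det A$ by at least $\xi/2$. Runs of type (b) leave $A$ unchanged, and there are at most $m$ runs of type (c). By Remark 4.1, and by the inequality $\log t\le t-1$ applied to the eigenvalues of $\gamma A$,
$$\frac\Xi2-m\log2\le\log\det(\gamma A)\le\operatorname{tr}(\gamma A-I)\le\frac{\gamma N_a}2\le\frac\Xi4.$$
Consequently,
$$\Xi\le4m\log2\le3m,\qquad N_a\le\frac{3m}{2\gamma}. \tag{5.5}$$

We next examine $\Phi$. By (5.1), a run of type (a) increases it by at most $\xi$. In a run of type (b) we have $\xi\le2\gamma T<\|d\|_A^2/2$, so (5.2) gives $\langle Ad,y-c\rangle\ge\|d\|_A^2/4$. Hence
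$$\|c+d/4-y\|_A^2\le\Phi-\frac{\|d\|_A^2}{16}\le\Phi-\frac{\gamma T}4.$$
By (4.1), a run of type (c) decreases $\Phi$ by exactly $Z_i^2/2$. Since $\Phi\ge0$, we conclude that
$$\frac{\gamma N_b}4+\frac12\sum_iZ_i^2\le\frac1\gamma+\Xi\le M, \tag{5.6}$$
where the sum is over the completed runs of type (c).

The bounds (5.5) and (5.6) hold for any number of runs. So the algorithm stops, and (5.4) holds. The total number of calls is at most
$$\frac{3m}{2\gamma}+\frac{4M}\gamma+\Big(\frac M\gamma+m\Big)+\Big(\frac1{\gamma^2}+1\Big)\le\frac6{\gamma^2}+\frac{19m}\gamma.\qquad\square$$

Inequality (5.4) acts as a Bessel inequality, and it is the source of the quadratic mean.

**Theorem 5.3** *In every dimension and for every problem in $\mathcal P_2$, the algorithm makes at most $6/\gamma^2+19m/\gamma$ calls and returns $\bar x$ with*
$$|F(\bar x)-F^*|_\omega\le9\gamma.$$

*Proof* In the run of type (c) on $f_i$ we have $\xi\le2\gamma T_i$ and $\|d\|_A\le2\sqrt{\gamma T_i}$. By (5.2) and the definition of $T_i$,
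$$0\le v_i-f_i(y)\le2\gamma+4|Z_i|\sqrt{\frac\gamma{T_i}}\le2\gamma+\frac{4\gamma|Z_i|}{\sqrt{\omega_iM}}.$$
The triangle inequality and (5.4) give $|v-F^*|_\omega\le(2+4\sqrt2)\gamma$. Step 4 yields $F^*\le F(\bar x)\le v+\gamma\mathbf 1$, and $3+4\sqrt2<9$. □

We can now state the main theorem.

**Theorem 5.4** *Let $\nu$ be a monotone norm on $\mathbb R^m$, let $N\ge1$, and let $n\ge N+m+1$. With $\lambda_*=\min_i\nu(e_i)/\pi_1$, we have*
$$\frac{\pi_\infty}{\sqrt{N+1}+\sqrt2}\le\mathcal E_\infty(N)\le\frac{\pi_\infty}{\sqrt N},$$
$$\frac{\pi_2}{\sqrt{N+1}+\sqrt{2m}}\le\mathcal E_2(N)\le\pi_2\Big(\frac{23}{\sqrt N}+\frac{171m}N\Big),$$
$$\frac{\pi_1}{\sqrt{N+1}+\sqrt2\,m/\lambda_*}\le\mathcal E_1(N)\le\frac{\pi_1}{\sqrt N}.$$
*In particular, for $N\ge m^2$, the error $\mathcal E_2(N)$ lies between two absolute positive multiples of $\pi_2/\sqrt N$. The lower bounds hold already for convex piecewise affine objectives, and the upper bounds hold in every dimension.*

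*Proof* The lower bounds are Corollary 3.2 and Theorem 3.5. The first and third upper bounds follow from Proposition 2.7, with $v=F^*$ in part (i).

For the second, take $\omega$ satisfying (2.2) with $C=\pi_2$, and let $\gamma=\sqrt{6/N}+19m/N$. If $\gamma\le1$, then $6/\gamma^2+19m/\gamma\le N$, and Theorem 5.3 gives $E(\bar x)\le9\pi_2\gamma$. If $\gamma>1$, return the origin, whose error is at most $\nu(\mathbf 1)\le\pi_2$. Since $9\sqrt6<23$, the bound follows. □

**Remark 5.5** If $\nu$ is invariant under permutations of the coordinates, averaging the square of (2.2) over permutations shows that uniform weights are optimal. Hence, for $N\ge m^2$ and $n>N+m$, one execution of the algorithm is optimal on $\mathcal P_2$, up to an absolute constant, for all such norms simultaneously.

**Remark 5.6** Let $N\ge m^2$ and $n\ge6(N+1)+2m$. By Theorem 3.4 and Proposition 2.6, randomization reduces the worst-case expected error on $\mathcal P_2$ by at most a factor $O(\sqrt{\log2m})$. For the $\ell_p$ norms, it gains at most a constant.

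## 6 Final remarks

We determined how far the guarantee of the multiobjective subgradient method can be improved when an ideal point exists, for $N\ge m^2$ and $n>N+m$. A weighted quadratic mean of the gaps can be made $O(1/\sqrt N)$, and no deterministic method guarantees more, up to a constant factor. In this range, quasiconvex objectives are no harder than convex ones. Knowing the minimum values is worth a factor of order $m^{1-2/p}$ in calls for the $\ell_p$ norm with $p>2$, and only a constant for $p\le2$.

We have not optimized the constants, and our algorithm, unlike that of [4], uses function values and matrix updates. We do not know whether the term $m/N$ in Theorem 5.4 can be removed, so the range $N<m^2$ remains open for general norms. Our upper bound for conflicting objectives requires convexity, and we leave open its analogue for quasiconvex objectives without an ideal point.
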